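\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\cL{{\mathcal L}}
\def\cE{{\mathcal E}}
\def\cX{{\mathcal X}}
\def\bR{{\mathbb R}}
\def\1{{\mathbf 1}}
\def\eps{\varepsilon}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\M{{\mathbf M}}
\def\mle{{\mathrm{mle}}}
\def\b{{\mathrm b}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{On the relative efficiency of two estimates of a non-smooth functional in the change-point problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional of a signal with two unknown levels and an unknown change-point is estimated in small Gaussian white noise. The limiting efficiency of maximum likelihood relative to the Bayes estimate is known to be $1$ for smooth functionals that depend on the levels, and $\kappa_0=8\zeta(3)/13$ for the change-point itself. We find all the values it can take when no smoothness is assumed and the risks are averaged over the parameters. They fill $[1/2,1]$. For functions of the change-point they fill $[1/2,\kappa_0]$, and the limit is an explicit function of the rate of convergence. For Lipschitz functionals that depend on the levels they fill $(2/3,1]$. Convexity of such a functional makes maximum likelihood efficient, but Hadamard differentiability does not.
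\end{abstract}

\section{Introduction}

Suppose that a signal with one jump is observed in Gaussian white noise,
\begin{equation}\label{model}
dX(t)=f(t)\,dt+\eps\,dW(t),\qquad f(t)=\theta_1\1\{t\le\tau\}+\theta_2\1\{t>\tau\},\qquad t\in[0,1].
\end{equation}
The levels $\theta=(\theta_1,\theta_2)\in\bR^2$ and the change-point $\tau\in[a,b]\subset(0,1)$ are unknown, and $\eps\to0$. A functional $\cL[f]$ can be estimated by substituting the maximum likelihood estimate (MLE) of $f$, or by taking its posterior mean. Let $R_\mle$ and $R_\b$ be the two quadratic risks, averaged over the parameters with a fixed weight, and let
$$
\kappa_\eps=R_\b/R_\mle .
$$

Two limiting values of the risk ratio are known. For the estimation of $\tau$, the work of Ibragimov and Hasminskii \cite{IH} and of Rubin and Song \cite{RS} gives
$$
\kappa_0=\tfrac8{13}\zeta(3)\approx0.7397;
$$
another derivation is in \cite{NK}. Enikeeva \cite{En} posed the problem for functionals, in a model with more general shapes on both sides of the jump. She showed that for a Fr\'echet differentiable $\cL$ the two risks have the same term of order $\eps^2$, and that $\kappa_0$ reappears for smooth functions of $\tau$. For the change-point itself the comparison has also been made in Poisson-type models \cite{Da} and, recently, in jump regression \cite{GHH}.

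We ask which other values are possible, and which property of the functional determines the value. To our knowledge this has not been studied. The question already arises for the value $f(t_0)$ of the signal at a point. It also arises for Lipschitz functionals on $L_2[0,1]$. In a smooth model these are differentiable in the parameter almost everywhere, whereas in \eqref{model} they are only H\"older of order $1/2$ in $\tau$. The answer is as follows.
\begin{center}
\begin{tabular}{lc}
Class of functionals & Set of possible values of $\lim\kappa_\eps$\\ \hline
all non-constant functionals of polynomial growth & $[1/2,\,1]$\\
those that depend on $\tau$ only & $[1/2,\,\kappa_0]$\\
Lipschitz functionals that depend on $\theta$ & $(2/3,\,1]$
\end{tabular}
\end{center}
The bounds in the first two lines also hold when $\kappa_\eps$ has no limit. Thus the classical constant $\kappa_0$ is the best case for maximum likelihood among all functions of the change-point. The lower bound $1/2$ is not a general property of the MLE. For one observation $x+\eps\eta$ of a location parameter $x$, the efficiency is $\mathrm{Var}\,\eta/\E(\eta-\mathrm{mode}\,\eta)^2$, which can be arbitrarily small.

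A draw from the posterior has twice the Bayes risk, so we compare the MLE with such a draw. In Section~2 we state the problem precisely and show that the limit laws of the two errors have ordered Fourier transforms. Weak convergence is not enough for a merely measurable functional, and Section~3 proves convergence of the densities. Section~4 gives the bounds for an arbitrary functional, Section~5 the dependence on smoothness, and Section~6 some examples.

\section{Statement of the problem and limiting distributions}

Put $\Delta=\theta_1-\theta_2$ and use the coordinates $x=(\mu,\rho,\sigma)$, where
$$
\mu=\tau\theta_1+(1-\tau)\theta_2,\qquad \rho=\Delta\sqrt{\tau(1-\tau)},\qquad
\sigma=\log\frac{\tau}{1-\tau}\in\Sigma=[\sigma_-,\sigma_+].
$$
The signal is $f_x=\mu+\rho e_\sigma$ with $e_\sigma=(\1_{[0,\tau]}-\tau)/\sqrt{\tau(1-\tau)}$. In $L_2[0,1]$ we have $e_\sigma\perp1$ and $\langle e_\sigma,e_s\rangle=e^{-|s-\sigma|/2}$. The flat prior $d\theta\,d\tau$ becomes $w(\sigma)\,dx$ with $w=\sqrt{\tau(1-\tau)}$.

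Let $g(x)=\cL[f_x]$, with $g=0$ for $\sigma\notin\Sigma$. The risk of an estimate $T$ is
$$
R(T)=\int\E_x\bigl(T-g(x)\bigr)^2\,\nu(x)\,dx .
$$
Some averaging is needed, since changing $g$ at one point changes the target there and leaves the estimates almost surely unchanged. The following conditions are assumed throughout.

\medskip\noindent
{\bf Condition W}. The weight $\nu$ is a probability density with compact support $\cX\subset\{\rho>0,\ \sigma_-<\sigma<\sigma_+\}$, and $\nu^{1/8}$ is Lipschitz on $\bR^3$.

\medskip\noindent
{\bf Condition L}. The function $g$ is Borel and bounded by a polynomial. There is a ball in $\{\nu>0\}$ on which it is not almost everywhere constant.

\medskip
The support $\cX$ may be arbitrarily small. Let $\widehat x$ be the MLE, and let $\widetilde x$ be a draw from the posterior for the flat prior. We set
$$
R_\mle=R\bigl(g(\widehat x)\bigr),\qquad R_\b=R\bigl(\E[g(\widetilde x)\mid X]\bigr),\qquad R_*=\inf_TR(T).
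$$

Let $B$ be a two-sided Brownian motion and $V(u)=\exp(B(u)-|u|/2)$. The maximizer of $V$ has the density \cite{BB,Yao}
$$
p(u)=\tfrac32e^{|u|}\Phi\bigl(-\tfrac32\sqrt{|u|}\bigr)-\tfrac12\Phi\bigl(-\tfrac12\sqrt{|u|}\bigr),
$$
where $\Phi$ is the standard normal distribution function. Let $Y$ be a three-dimensional Bessel process started at $0$. One integration by parts gives
\begin{equation}\label{pBes}
p(u)=e^{-u/8}\,\E\Bigl[\frac{\sinh(Y_u/2)}{Y_u}\,e^{-Y_u}\Bigr],\qquad u>0 .
\end{equation}
The posterior draw will be described by the even probability density
$$
q(u)=\E\,\frac{V(u)}{\int_\bR V}.
$$
We compute it by the spectral method that is customary for Gibbs measures in a Brownian potential \cite{BK,CMY}.

\begin{lemma}\label{mix}
Let $\lambda=\lambda(y)=(y^2+1/4)/2$. Then
$$
p(u)=\int_0^\infty\frac\lambda2e^{-\lambda|u|}m_p(y)\,dy,\qquad
q(u)=\int_0^\infty\frac\lambda2e^{-\lambda|u|}m_q(y)\,dy,
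$$
where
$$
m_p(y)=\frac{8y^2}{\pi(y^2+\frac14)^2(y^2+\frac94)},\qquad
m_q(y)=4\pi^2y\Bigl(y^2+\frac14\Bigr)\frac{\sinh\pi y}{\cosh^3\pi y}.
$$
\end{lemma}

\begin{proof}
Let $u>0$. The first formula follows from the identity
$$
e^{c^2u/2}\Phi(-c\sqrt u)=\frac1\pi\int_0^\infty\frac{c}{c^2+y^2}\,e^{-y^2u/2}\,dy,\qquad c>0.
$$

For the second, write $\int_\bR V=A'+\int_0^uV+V(u)A''$. The variables $A'$ and $A''$ are independent of each other and of $V|_{[0,u]}$. By Dufresne's identity \cite{Du}, $2/A'$ and $2/A''$ are standard exponential. Hence $\E\exp(-e^\ell A')=tK_1(t)$, where $t=\sqrt8\,e^{\ell/2}$ and $K$ denotes the Macdonald function. Put
$$
\chi(\ell)=e^{\ell/2}\,tK_1(t)=t^2K_1(t)/\sqrt8 .
$$
Use $1/A=\int_\bR e^\ell\exp(-e^\ell A)\,d\ell$ and remove the drift on $[0,u]$ by the Cameron--Martin formula. This gives
$$
q(u)=e^{-u/8}\int_\bR\chi(\ell)\,\E\Bigl[\exp\Bigl(-\int_0^ue^{\ell+B(s)}ds\Bigr)\chi(\ell+B(u))\Bigr]d\ell .
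$$
By the Feynman--Kac formula the integral equals $\langle\chi,e^{-uH}\chi\rangle_{L_2(d\ell)}$, where
$$
H=-\tfrac12\partial_\ell^2+e^\ell=\tfrac18\bigl(-(t\partial_t)^2+t^2\bigr),\qquad d\ell=2\,dt/t.
$$
The Kontorovich--Lebedev transform $F\mapsto\int_0^\infty F(t)K_{i\alpha}(t)\,dt/t$ is unitary from $L_2(dt/t)$ onto $L_2(\bR_+,2\pi^{-2}\alpha\sinh(\pi\alpha)\,d\alpha)$, and it turns $H$ into multiplication by $\alpha^2/8$; see \cite{Ya}. Therefore
$$
q(u)=\frac{1}{2\pi^2}\int_0^\infty e^{-u(1+\alpha^2)/8}\,\alpha\sinh(\pi\alpha)\Bigl(\int_0^\infty tK_1(t)K_{i\alpha}(t)\,dt\Bigr)^2d\alpha .
$$
For $\alpha=2y$, formula 6.576.4 of \cite{GR} evaluates the inner integral as
$$
\tfrac12\bigl|\Gamma(\tfrac32+iy)\Gamma(\tfrac12+iy)\bigr|^2=\frac{\pi^2(y^2+1/4)}{2\cosh^2\pi y}.
$$
Substitution gives the result.
\end{proof}

In particular, $p$ and $q$ are continuous, decrease in $|u|$ and are $O(e^{-|u|/8})$. Denote their Fourier transforms by $\widehat p$ and $\widehat q$, and define
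\begin{equation}\label{kappa}
\kappa(\beta)=\frac{\int|u|^\beta q(u)\,du}{2\int|u|^\beta p(u)\,du}
=\frac{\int_0^\infty\lambda^{-\beta}m_q\,dy}{2\int_0^\infty\lambda^{-\beta}m_p\,dy},\qquad 0\le\beta\le2 .
\end{equation}

\begin{lemma}\label{order}
The function $\kappa$ is continuous and strictly increasing, with
$$
\kappa(0)=1/2,\qquad\kappa(1)=2/3,\qquad\kappa(2)=\kappa_0 .
$$
We have $\int|u|p=3$, $\int|u|q=4$ and $q\le1.72\,p$. For all $\xi\in\bR$,
\begin{equation}\label{fourier}
0<\widehat q(\xi)\le\widehat p(\xi),\qquad 1-\widehat q(\xi)\le2\kappa_0\bigl(1-\widehat p(\xi)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We first show that $m_q/m_p$ is strictly decreasing. With $t=y^2$,
$$
\frac{m_q}{m_p}=\frac{\pi^3}2\Bigl(t+\frac14\Bigr)^3\Bigl(t+\frac94\Bigr)\frac{\sinh\pi y}{y\cosh^3\pi y}.
$$
By the product formulas for $\sinh$ and $\cosh$, its logarithmic derivative in $t$ is
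$$
\sum_{n\ge1}\frac1{t+n^2}-\frac2{t+9/4}-\sum_{n\ge2}\frac3{t+(n+1/2)^2}.
$$
For $n\ge2$ we have $(t+n^2)^{-1}\le2(t+(n+1/2)^2)^{-1}$. So the derivative is less than
$$
\frac{1/4-t}{(t+1)(t+9/4)}-\frac1{t+25/4}.
$$
This is negative for $t\ge1/4$, and at most $1/9-2/13<0$ for $t\le1/4$. The maximum of $m_q/m_p$ is thus its limit $9\pi^4/512<1.72$ at zero.

We next compute the moments. Differentiate
$$
\int_0^\infty\frac{y^2\,dy}{(y^2+c^2)(y^2+9/4)}=\frac{\pi}{2c+3}
$$
repeatedly with respect to $c^2$ at $c=1/2$. This gives $\int|u|p=3$ and $\int u^2p=26$. Integration by parts gives
$$
\int|u|q=4\pi\int_0^\infty\frac{dy}{\cosh^2\pi y}=4,\qquad
\int u^2q=8\pi\int_\bR\frac{(1/2+iy)^{-2}}{\cosh^2\pi y}\,dy=32\zeta(3).
$$
The last step is Jensen's formula $(z-1)\zeta(z)=\frac\pi2\int_\bR(\frac12+iy)^{1-z}\cosh^{-2}(\pi y)\,dy$ at $z=3$. The three values of $\kappa$ follow.

The number $2\kappa(\beta)$ is the mean of $m_q/m_p$ under the density proportional to $\lambda^{-\beta}m_p$. These densities have monotone likelihood ratio and move to the left as $\beta$ grows. Hence $\kappa$ is strictly increasing.

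Finally, $\widehat q(\xi)=\int\lambda^2(\xi^2+\lambda^2)^{-1}m_q\,dy>0$, and similarly for $\widehat p$. So for $\xi\ne0$ the ratio $(1-\widehat q)/(1-\widehat p)$ is the mean of $m_q/m_p$ under the density proportional to $m_p/(\xi^2+\lambda^2)$. These densities move to the right as $|\xi|$ grows. The ratio therefore decreases from $2\kappa(2)$ at zero to $1$ at infinity.
\end{proof}

\section{Local limit theorem for the errors}

Put $r=\rho/\eps$ and $U(s)=\eps^{-1}\int_0^1e_s\,dX$ for $s\in\Sigma$. Under $\P_x$,
$$
U(s)=re^{-|s-\sigma|/2}+\eta(s),
$$
where $\eta$ is a stationary Ornstein--Uhlenbeck process with covariance $e^{-|s-s'|/2}$, independent of $X(1)$. The likelihood with respect to the zero signal is
\begin{equation}\label{lik}
\Lambda(x)=\exp\bigl\{\eps^{-2}(\mu X(1)-\mu^2/2)+rU(\sigma)-r^2/2\bigr\}.
\end{equation}
Thus $\widehat\sigma$ maximizes $|U|$, $\widehat\mu=X(1)$ and $\widehat\rho=\eps U(\widehat\sigma)$. The posterior density of $\widetilde\sigma$ is proportional to $w\,e^{U^2/2}$. Given $X$ and $\widetilde\sigma$, the pair $(\widetilde\mu,\widetilde\rho)$ is normal with mean $(X(1),\eps U(\widetilde\sigma))$ and covariance $\eps^2I$.

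For $z=(h_1,h_2,v)$ put $z_\eps=(\eps h_1,\eps h_2,\eps^2v)$, and let $|z|$ be the maximum norm. Define the normalized errors by $\widehat x=x+\widehat z_\eps$ and $\widetilde x=x+\widetilde z_\eps$. Let $l=\log(1/\eps)$ and $M=l^3$. From now on $\eps$ is small, and the positive constants $c,C$ depend neither on $\eps$ nor on $x\in\cX$. A quantity is called \emph{negligible} if it is $O(\eps^n)$ for every $n$, uniformly on $\cX$.

\begin{lemma}\label{tails}
The probabilities $\P_x(|\widehat z|>M)$ and $\P_x(|\widetilde z|>M)$ are negligible. All moments of $\widehat x$ and $\widetilde x$ are bounded uniformly in $\eps$ and $x\in\cX$.
\end{lemma}

\begin{proof}
The moment bounds follow from $\eps|U|\le\rho+\eps\max|\eta|$. Consider the event
$$
|W(1)|\le l,\qquad\max|\eta|\le l,\qquad|\eta(s)-\eta(\sigma)|\le l\max(\eps,|s-\sigma|^{1/2})\quad\text{for all }s .
$$
Apply Gaussian concentration on each of the $O(l)$ dyadic scales of $|s-\sigma|$ above $\eps^2$. It shows that the complement has probability at most $Cle^{-cl^2}$. On the event we have $cr\le U\le Cr$, and hence
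$$
U(s)^2-U(\sigma)^2\le-cM\ \text{ if }|s-\sigma|\ge\eps^2M,\qquad
U(s)^2-U(\sigma)^2\ge-Cl\ \text{ if }|s-\sigma|\le\eps^2 .
$$
Also $|U(s)-r|\le l+1$ for $|s-\sigma|\le\eps^2M$. Therefore $|\widehat z|\le M$, and the posterior probability of $|\widetilde z|>M$ is at most $C\eps^{-2}e^{Cl-cM}$.
\end{proof}

The density of the MLE factors into contributions from the two sides of the maximum, as it does for Brownian motion with a parabolic drift \cite{Gr}. For $m>0$ and $0\le t\le T$ put
\begin{gather*}
J(t,T)=\E\bigl[Y_T^{-1}H_T\,e^{-rY_t}\bigr],\\
H_T=\1\Bigl\{\max_{[0,T]}Y<2m\Bigr\}\exp\Bigl\{\frac{m^2-(m-Y_T)^2+T}4-\frac18\int_0^T(m-Y)^2\Bigr\}.
\end{gather*}
Let $\varphi$ and $\varphi_2$ be the centered normal densities with variances $1$ and $2$.

\begin{lemma}\label{exact}
Under $\P_x$, the density of $(U(\widehat\sigma),\widehat\sigma)$ at a point $(m,s)$ with $m>0$ is
$$
\tfrac12\,\varphi(m-r)\,J(|s-\sigma|,T)\,J(0,T').
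$$
Here $T$ is the distance from $s$ to the end of $\Sigma$ on the side of $\sigma$, and $T'$ is the distance to the other end.
\end{lemma}

\begin{proof}
Let $\mathbb W$ be the Wiener measure on $C(\Sigma)$ with a Lebesgue distributed starting point. By Girsanov's theorem and \eqref{lik}, the law of $U$ has the $\mathbb W$-density
$$
\frac1{\sqrt{2\pi}}\exp\Bigl\{\frac{\sigma_+-\sigma_--U(\sigma_-)^2-U(\sigma_+)^2}4-\frac18\int_\Sigma U^2+rU(\sigma)-\frac{r^2}2\Bigr\}.
$$
Under $\mathbb W$, the maximum $m$ and its location $s$ have the distribution $dm\,ds/(\pi\sqrt{TT'})$. Given $(m,s)$, the two paths $m-U(s\pm\cdot)$ are independent Brownian meanders of lengths $T$ and $T'$ \cite{De}. A meander of length $T$ has density $\sqrt{\pi T/2}\,Y_T^{-1}$ with respect to the law of $Y$ \cite{Im}. Up to a null set, $U(\widehat\sigma)>0$ exactly when both paths stay below $2m$, and then $(U(\widehat\sigma),\widehat\sigma)=(m,s)$. Multiply these densities and integrate over the two paths.
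\end{proof}

\begin{lemma}\label{llt}
On the cube $|z|\le M$, the errors $\widehat z$ and $\widetilde z$ have densities bounded by $Ce^{-c|z|}$. These converge, uniformly in $x\in\cX$ and locally uniformly in $z$, to
$$
p_x(z)=\varphi(h_1)\varphi(h_2)\,\rho^2p(\rho^2v)\qquad\text{and}\qquad
q_x(z)=\varphi_2(h_1)\varphi_2(h_2)\,\rho^2q(\rho^2v),
$$
respectively.
\end{lemma}

\begin{proof}
To obtain uniformity, we take limits along arbitrary sequences with $\eps\to0$ and with convergent $x$ and $z$.

\emph{The MLE.} Put $m=r+h_2$ and $u=m^2\eps^2|v|$. On the cube, $m/r\to1$ uniformly, $c|v|\le u\le CM$ and $c\le T,T'\le C$. By Lemma~\ref{exact}, the density of $\widehat z$ is
\begin{equation}\label{dens}
\frac12\varphi(h_1)\varphi(h_2)\,(\eps m)^2\,\frac{J(u/m^2,T)}m\,\frac{J(0,T')}m .
\end{equation}
Recall that $Y$ is the Doob transform, by the function $y\mapsto y$, of Brownian motion killed at zero. The Markov property at time $(u+1)/m^2$ and Brownian scaling therefore give
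\begin{equation}\label{Jscaled}
\frac{J(u/m^2,T)}m=e^{-(u+1)/8}\,\E\Bigl[Y_{u+1}^{-1}\,e^{Y_{u+1}/2-(r/m)Y_u}\,G_m\,Q_m(Y_{u+1})\Bigr].
\end{equation}
Here
$$
G_m=\1\Bigl\{\max_{[0,u+1]}Y<2m^2\Bigr\}\exp\Bigl\{\frac{u+1-Y_{u+1}^2+\int_0^{u+1}Y}{4m^2}-\frac{\int_0^{u+1}Y^2}{8m^4}\Bigr\},
$$
and $Q_m(y)$ is the probability that the Ornstein--Uhlenbeck process started at $m-y/m$ stays in $(-m,m)$ for the time $T_1=T-(u+1)/m^2$.

This process can be written as $e^{-t/2}(m-y/m+B(e^t-1))$. It reaches $-m$ by time $T_1$ with probability $o(1)$. By scaling, the probability that it stays below $m$ is that of the event
$$
B(t)<y+m^2\bigl(\sqrt{1+t/m^2}-1\bigr)\quad\text{for all }0\le t\le m^2(e^{T_1}-1).
$$
On this range the boundary is at least $y+ct$, and it converges locally uniformly to $y+t/2$. Hence $Q_m(y)\to1-e^{-y}$ locally uniformly.

In \eqref{Jscaled} we have $\E Y_{u+1}^{-2}\le1$ and
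$$
e^{Y_{u+1}/2-(r/m)Y_u}\le e^{(Y_{u+1}-Y_u)/2},\qquad
G_m\le\exp\Bigl\{1+(u+1)^{-1/2}\max_{[0,u+1]}Y\Bigr\}.
$$
All moments of the two right-hand sides are bounded uniformly in $u$. By H\"older's inequality, the variable under the expectation in \eqref{Jscaled} is bounded in $L_{3/2}$. So \eqref{Jscaled} is at most $Ce^{-u/8}$, and we may pass to the limit under the expectation. With $u=\rho^2|v|$, the limit is
$$
e^{-(u+1)/8}\,\E\Bigl[\frac{2\sinh(Y_{u+1}/2)}{Y_{u+1}}\,e^{-Y_u}\Bigr]=2p(u).
$$
Here we used \eqref{pBes} and the fact that $e^{-t/8}\sinh(Y_t/2)/Y_t$ is a martingale. Since $2p(0)=1$, both claims for $\widehat z$ follow from \eqref{dens}.

\emph{The posterior draw.} Put $\bar\Lambda=\eps^{-4}\int\Lambda w\,dx$ and $x'=x+z_\eps$, and write $\Lambda=\Lambda(x)$, $\Lambda'=\Lambda(x')$. The density of $\widetilde z$ is $w(\sigma')\E_x[\Lambda'/\bar\Lambda]$. Under $\P_x$, the variable $\log(\Lambda'/\Lambda)$ is normal with mean $-d^2/2$ and variance
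$$
d^2=\eps^{-2}\|f_{x'}-f_x\|^2\asymp h_1^2+h_2^2+|v|.
$$
Jensen's inequality on the cube $|z|\le1/2$ shows that $\bar\Lambda/\Lambda\ge ce^{N}$, where $N$ is normal with bounded mean and variance. Hence
$$
\E_0[\Lambda^3/\bar\Lambda^2]=\E_x(\Lambda/\bar\Lambda)^2\le C,
$$
and this holds on a neighborhood of $\cX$. H\"older's inequality now gives $\E_x(\Lambda'/\bar\Lambda)^2\le C$ and
$$
\E_x\frac{\Lambda'}{\bar\Lambda}\le\bigl(\E_0\sqrt{\Lambda\Lambda'}\bigr)^{1/2}
\Bigl(\E_0\frac{\Lambda^3}{\bar\Lambda^2}\Bigr)^{1/4}\Bigl(\E_0\frac{\Lambda'^3}{\bar\Lambda^2}\Bigr)^{1/4}\le Ce^{-d^2/16}.
$$
This is the required bound.

By \eqref{lik},
$$
\log\frac{\Lambda'}{\Lambda}=h_1W(1)+h_2\bigl(U(\sigma')-r\bigr)-\frac{h_1^2+h_2^2}2+r\bigl(U(\sigma')-U(\sigma)\bigr).
$$
As in \cite[Lemma~1]{En}, this Gaussian process converges in law, in the uniform topology on each fixed cube, to
$$
h_1N_1+h_2N_2-\tfrac12(h_1^2+h_2^2)+\log V(\rho^2v),
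$$
where $N_1,N_2$ are standard normal and $N_1,N_2,V$ are independent. By the bound just proved and Lemma~\ref{tails}, the expected posterior mass of $\{|z|>n\}$ is at most $Ce^{-cn}+o(1)$. So the posterior density at $z$ converges in law to
$$
\varphi(h_1-N_1)\,\varphi(h_2-N_2)\,\rho^2V(\rho^2v)\Big/\!\int_\bR V .
$$
It is bounded in $L_2$, so its expectation converges to $q_x(z)$.
\end{proof}

\section{Relative efficiency for an arbitrary functional}

Condition W and the inequality $(A+A')^8\le(1+\delta)A^8+C\delta^{-7}A'^8$, with $\delta=\eps^{1/4}$, give
\begin{equation}\label{slow}
|\nu(x')-\nu(x)|\le\eps^{1/4}\nu(x)+\eps^6\qquad\text{if }|x-x'|\le\eps M^8 .
\end{equation}
The same holds for $\bar\nu=\nu/w$. The order of the risks depends on $g$, and we measure it by
$$
\gamma(z)=\int\bigl(g(x+z_\eps)-g(x)\bigr)^2\nu(x)\,dx,\qquad D=\int_{|z|\le1}\gamma(z)\,dz .
$$
For a family of kernels $k_x$ put
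$$
\cE(k)=\int\!\!\int_{|z|\le M}\bigl(g(x+z_\eps)-g(x)\bigr)^2k_x(z)\,dz\;\nu(x)\,dx .
$$

\begin{lemma}\label{risks}
We have $D\ge c\eps^4$ and
\begin{equation}\label{growth}
\gamma(z)\le C(1+|z|^2)D,\qquad|z|\le M.
\end{equation}
Both $\cE(p)$ and $\cE(q)$ lie between $cD$ and $CD$, and
$$
R_\mle\sim\cE(p),\qquad R_\b\sim R_*\sim\tfrac12\cE(q).
$$
\end{lemma}

\begin{proof}
By Condition L there is a smooth $\psi$, compactly supported in $\{\nu>0\}$, such that the smooth function $F(y)=\int g(x+y)\psi(x)\,dx$ has $\nabla F(0)\ne0$. By the Cauchy--Schwarz inequality, $|F(z_\eps)-F(0)|^2\le C\gamma(z)$. On the unit cube,
$$
F(z_\eps)-F(-z_\eps)=2\nabla F(0)\cdot z_\eps+O(\eps^3).
$$
Squaring and integrating gives $D\ge c\eps^4$. In particular, terms of order $\eps^6$ are $o(D)$.

Suppose that $z=z^1+\dots+z^n$ and that all partial sums have norm at most $M$. Since $g$ is bounded near $\cX$, telescoping and \eqref{slow} give
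\begin{equation}\label{subadd}
\gamma(z)\le2n\sum_{j}\gamma(z^j)+Cn^2\eps^6 .
\end{equation}
For $|z|\le1/2$, take $n=2$ and average over $|z^1|\le1/2$. This gives $\gamma(z)\le9D$. Cutting a general $z$ into $\lceil2|z|\rceil$ equal parts proves \eqref{growth}.

The kernels $p_x,q_x$ are bounded below on the unit cube and decay exponentially. Hence $\cE(p)$ and $\cE(q)$ are of order $D$. Let $\widetilde R$ be the risk of the randomized estimate $g(\widetilde x)$. By Lemma~\ref{tails} and the Cauchy--Schwarz inequality, errors with $|z|>M$ contribute negligibly to $R_\mle$ and $\widetilde R$. Lemma~\ref{llt} and \eqref{growth} then yield
$$
R_\mle=\cE(p)+o(D),\qquad\widetilde R=\cE(q)+o(D).
$$

It remains to relate $R_\b$ and $R_*$ to $\widetilde R$. Let $\M$ be the $\sigma$-finite measure under which $x$ has density $w$, $X$ has law $\P_x$, and $x',x''$ are independent posterior draws. Given $X$, the three points are independent and identically distributed, and $R(T)=\M[\bar\nu(x)(T-g(x))^2]$. If $F\ge0$ is bounded by a fixed polynomial in the three points, then
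\begin{equation}\label{swap}
\M\bigl[|\bar\nu(x')-\bar\nu(x)|\,F\bigr]\le\eps^{1/4}\M[\bar\nu(x)F]+C\eps^6 .
\end{equation}
Indeed, on $\{|x-x'|\le\eps M\}$ we use \eqref{slow}. On the complement we bound the difference by $\bar\nu(x)+\bar\nu(x')$ and apply Lemma~\ref{tails}, with $x$ or $x'$ as the true parameter.

The bias--variance decomposition given $(X,x)$ reads
$$
\widetilde R=R_\b+\tfrac12\M\bigl[\bar\nu(x)(g(x')-g(x''))^2\bigr].
$$
By \eqref{swap}, replacing $\bar\nu(x)$ by $\bar\nu(x')$ costs $o(D)$. The last term then becomes $\widetilde R/2$, so $R_\b=\widetilde R/2+o(D)$.

Finally, let $T$ be the Bayes estimate for the prior $\nu$. It is bounded and has risk $R_*$. Put $\nu_2=\sqrt{\bar\nu(x)\bar\nu(x')}$. Conditional independence gives $\M[\nu_2\,(g(x)-T)(g(x')-T)]\ge0$, and therefore
$$
\M\bigl[\nu_2\,(g(x)-g(x'))^2\bigr]\le2\M\bigl[\nu_2\,(g(x)-T)^2\bigr].
$$
Since $|\nu_2-\bar\nu(x)|\le|\bar\nu(x')-\bar\nu(x)|$, inequality \eqref{swap} gives $\widetilde R\le2R_*+o(D)$. Together with $R_*\le R_\b$, this completes the proof.
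\end{proof}

The next lemma is an inequality of G\aa rding type. It lets us use \eqref{fourier} although the weight and the kernels depend on $x$.

\begin{lemma}\label{garding}
Let $k_x$ be a fixed linear combination of $p_x$ and $q_x$ such that
$$
\int_{\bR^3}\bigl(1-\cos(\xi\cdot z)\bigr)k_x(z)\,dz\ge0\qquad\text{for all }\xi\in\bR^3,\ x\in\cX .
$$
Then $\cE(k)\ge-o(D)$. If $g$ depends on $\sigma$ only, the assumption is needed only for $\xi=(0,0,\xi_3)$.
\end{lemma}

\begin{proof}
Let $N=M^7$. Tile $\bR^3$ by boxes with sides $\eps N,\eps N,\eps^2N$, and shift the tiling uniformly at random. For a box $I$, let $x_I$ be its center and $\nu_I=\min_I\nu$. Consider the boxes with $\nu_I>0$.

Extend $g|_I$ to a periodic function $g_I$ by repeated reflection in the faces of $I$. The kernel is even in each coordinate. So the eight copies of $I$ in a period cell give the same value of the integral
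\begin{equation}\label{box}
\int_I\int_{\bR^3}\bigl(g_I(x+z_\eps)-g_I(x)\bigr)^2k_{x_I}(z)\,dz\,dx .
\end{equation}
By Parseval's identity on the period cell and the assumption, \eqref{box} is non-negative. If $g$ depends on $\sigma$ only, then only the frequencies $(0,0,\xi_3)$ occur.

Multiply \eqref{box} by $\nu_I$, sum over the boxes and average over the shift. We turn this non-negative quantity into $\cE(k)$ in three steps.

First, restrict the inner integral to $|z|\le M$. The change is negligible.

Second, replace $g_I$ by $g$. This matters only for those $x$ for which some point $x+z_\eps$ with $|z|\le M$ lies outside $I$. For a given $x$, this happens with probability at most $6M/N$. In that case $g_I(x+z_\eps)=g(x+z'_\eps)$ with $|z'|\le|z|$, where $z\mapsto z'$ is a piecewise isometry that is at most eight-to-one. So the inner integral changes by at most
$$
9\sup|k|\int_{|z|\le M}\bigl(g(x+z_\eps)-g(x)\bigr)^2dz .
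$$
Since $\nu_I\le\nu(x)$, inequality \eqref{growth} bounds the total change by
$$
C\frac MN\int_{|z|\le M}\gamma(z)\,dz\le C\frac{M^6}{N}D=o(D).
$$

Third, replace $k_{x_I}$ by $k_x$ and $\nu_I$ by $\nu(x)$. The difference $k_{x_I}-k_x$ tends to zero uniformly and is bounded by $Ce^{-c|z|}$. By \eqref{growth} and \eqref{slow}, the change is again $o(D)$.
\end{proof}

\begin{theorem}\label{main}
Under Conditions W and L we have $R_\b\sim R_*$ and
$$
\frac12\le\liminf_{\eps\to0}\kappa_\eps\le\limsup_{\eps\to0}\kappa_\eps\le1 .
$$
If the functional depends on $\tau$ only, then $\limsup\kappa_\eps\le\kappa_0$.
\end{theorem}

\begin{proof}
Lemma~\ref{risks} gives $R_\b\sim R_*\le R_\mle$, and also $\kappa_\eps\sim\cE(q)/(2\cE(p))$. For $k_x=q_x-p_x$, the integral in Lemma~\ref{garding} equals
$$
e^{-(\xi_1^2+\xi_2^2)/2}\,\widehat p(\xi_3/\rho^2)-e^{-(\xi_1^2+\xi_2^2)}\,\widehat q(\xi_3/\rho^2).
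$$
This is non-negative by \eqref{fourier}. Hence $\cE(q)\ge\cE(p)-o(D)$, which is the lower bound. For the last statement, take $k_x=2\kappa_0p_x-q_x$ and use the second inequality in \eqref{fourier}.
\end{proof}

\section{Dependence on the smoothness of the functional}

The roughness of $g$ in the change-point is measured by
$$
\omega(t)=\frac12\sum_\pm\int\bigl(g(\mu,\rho,\sigma\pm t/\rho^2)-g(x)\bigr)^2\nu(x)\,dx,\qquad0<t\le1 .
$$
To first order, this shift moves $\tau$ by $\pm t/\Delta^2$. Set $\omega(t)=0$ for $t>1$, and put
$$
A_p(t)=\int\omega(t|u|)\,p(u)\,du,\qquad A_q(t)=\int\omega(t|u|)\,q(u)\,du .
$$
Our examples come from the following trigonometric series.

\begin{lemma}\label{series}
Let $c_n=n^{-(1+\beta)/2}$ if $0<\beta<2$, and $c_n=n^{-1/2}\log^{-2}(n+1)$ if $\beta=0$. The function
$$
G_\beta(\sigma)=\sum_{n\ge1}c_n\cos(\pi\sqrt2\,n^2+n\sigma)
$$
is continuous. For $g=G_\beta$, the function $\omega$ is regularly varying at zero with index $\beta$. For $\beta=1$, the function $G_1$ is H\"older of order $1/2$, and $\omega(t)\sim Q_1t$ with $Q_1>0$.
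\end{lemma}

\begin{proof}
The number $\sqrt2$ has bounded partial quotients. By the theorem of Hardy and Littlewood \cite{HL},
$$
\Bigl|\sum_{n\le N}e^{i(\pi\sqrt2n^2+n\sigma)}\Bigr|\le C\sqrt N\qquad\text{uniformly in }\sigma .
$$
Summation by parts shows that the series converges uniformly. For $\beta=1$, it bounds the $j$th dyadic block by $C2^{-j/2}$ and its derivative by $C2^{j/2}$. This gives the H\"older property.

Write $G_\beta(\sigma+t)-G_\beta(\sigma)=\mathrm{Re}\,\Psi(\sigma)$, where
$$
\Psi(\sigma)=\sum_nd_ne^{i(\pi\sqrt2n^2+n\sigma)},\qquad d_n=c_n(e^{int}-1).
$$
The mean of $(\mathrm{Re}\,\Psi)^2=\frac12|\Psi|^2+\frac12\mathrm{Re}\,\Psi^2$ over a period is $\omega_0(t)=\sum c_n^2(1-\cos nt)$. As $t\to0$, this is equivalent to $C_\beta|t|^\beta$ if $\beta>0$, and to $\frac13\log^{-3}(1/|t|)$ if $\beta=0$.

Each Fourier coefficient of $\Psi^2$ is a finite sum of order $t^2$. For $j\ge1$, the $j$th coefficient of $|\Psi|^2$ has modulus $|\sum_nd_{n+j}\bar d_ne^{2\pi i\sqrt2jn}|$. Since $|d_{n+1}-d_n|\le Cc_n|t|$, summation by parts bounds it by
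$$
C_j\Bigl(\sum|d_n|^2\Bigr)^{1/2}\Bigl(\sum|d_{n+1}-d_n|^2\Bigr)^{1/2}\le C_j'\,|t|\sqrt{\omega_0(t)}.
$$
All these coefficients are $o(\omega_0(t))$. Hence the measures $(\mathrm{Re}\,\Psi)^2d\sigma/\omega_0(t)$ converge weakly on the circle to Lebesgue measure. Integrating against $\nu$ gives $\omega(t)\sim\omega_0(t)\int\rho^{-2\beta}\nu\,dx$.
\end{proof}

\subsection{Functions of the change-point}

For a function of $\tau$, the limiting efficiency can be read off from the rate of convergence. The first assertion below is in the spirit of the ratio theorems of Drasin and Shea \cite{DS}.

\begin{theorem}\label{tau}
Let the functional depend on $\tau$ only, and put
$$
\beta=\liminf_{\eps\to0}\frac{\log R_\mle}{\log\eps^2}.
$$
Then $0\le\beta\le2$ and, with $\kappa(\beta)$ given by \eqref{kappa},
$$
\liminf_{\eps\to0}\kappa_\eps\le\kappa(\beta)\le\limsup_{\eps\to0}\kappa_\eps .
$$
If $\omega$ is regularly varying at zero, then its index is $\beta$ and $\kappa_\eps\to\kappa(\beta)$. The set of possible limits is exactly $[1/2,\kappa_0]$.
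\end{theorem}

\begin{proof}
By Lemma~\ref{risks}, $c\eps^4\le R_\mle\le C$ and
$$
R_\mle\sim A_p(\eps^2),\qquad R_\b\sim\tfrac12A_q(\eps^2).
$$
For $\alpha>-1$, Fubini's theorem gives
$$
\int_0^\infty A_p(t)\,t^{-\alpha-1}dt=\int|u|^\alpha p(u)\,du\int_0^1\omega(t)\,t^{-\alpha-1}dt .
$$
Since $A_p(t)\le C/t$, this is finite for $\alpha<\beta$. It is infinite for $\alpha>\beta$. Indeed, $tA_p(t)=\int\omega(|s|)p(s/t)\,ds$ is non-decreasing, so finiteness would imply $A_p(t)=O(t^\alpha)$.

Fix $-1<\alpha_1<\beta<\alpha_2$ and put $\psi_n(t)=\min(nt^{-\alpha_1},t^{-\alpha_2})$. The numbers $\Omega_n=\int_0^\infty\omega\psi_n\,dt/t$ are finite and tend to infinity. The ratio $\psi_n(t/|u|)/\psi_n(t)$ lies between $|u|^{\alpha_1}$ and $|u|^{\alpha_2}$. Therefore
$$
\int\min_i|u|^{\alpha_i}\,p(u)\,du\le\frac1{\Omega_n}\int_0^\infty A_p\psi_n\frac{dt}t\le\int\max_i|u|^{\alpha_i}\,p(u)\,du,
$$
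and likewise for $q$. So the ratio
$$
\int_0^\infty A_q\psi_n\frac{dt}t\Big/\,2\int_0^\infty A_p\psi_n\frac{dt}t
$$
is arbitrarily close to $\kappa(\beta)$, for all $n$, when $\alpha_1$ and $\alpha_2$ are close to $\beta$. As $n\to\infty$, both integrals diverge, while their parts over $t\ge t_0$ stay bounded for each $t_0>0$. Hence the limit points of the ratio lie between the lower and upper limits of $A_q/(2A_p)$ at zero. This proves the first assertion.

If $\omega$ is regularly varying with index $\beta'$, then Potter's bounds and the exponential decay of $p$ give $A_p(t)\sim\omega(t)\int|u|^{\beta'}p$. The same holds for $q$. Thus $\beta'=\beta$ and $\kappa_\eps\to\kappa(\beta)$. The functions $G_\beta$ and $g=\sigma$ realize every $\beta\in[0,2]$, and Lemma~\ref{order} identifies the range of $\kappa$.
\end{proof}

\subsection{Functionals that depend on the levels}

{\bf Condition L$'$}. On every bounded set, $g$ is Lipschitz in $(\mu,\rho)$ uniformly in $\sigma$, and
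$$
S=\int\bigl[(\partial_\mu g)^2+(\partial_\rho g)^2\bigr]\nu\,dx
=\int\Bigl[\frac{(\partial_{\theta_1}g)^2}{\tau}+\frac{(\partial_{\theta_2}g)^2}{1-\tau}\Bigr]\nu\,dx>0 .
$$
The number $S$ is the average of the common asymptotic variance found in \cite[Lemma~3]{En}.

\begin{theorem}\label{levels}
Let Condition L$'$ hold.
\begin{enumerate}
\item[(a)] If $\omega(t)/t\to Q<\infty$, then
$$
\eps^{-2}R_\mle\to S+3Q,\qquad\eps^{-2}R_\b\to S+2Q .
$$
\item[(b)] $\kappa_\eps\to1$ if and only if $\omega(t)=o(t)$.
\item[(c)] If $\omega(t)=O(t)$, then $\limsup\kappa_\eps>2/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=(h_1,h_2)$, and let $\nabla$ be the gradient in $(\mu,\rho)$. Almost everywhere, $g(x+z_\eps)-g(x)$ equals
$$
\eps\int_0^1h\cdot\nabla g(\mu+t\eps h_1,\rho+t\eps h_2,\sigma+\eps^2v)\,dt+\bigl[g(\mu,\rho,\sigma+\eps^2v)-g(x)\bigr].
$$
Translations are continuous in $L_2$ and $\nabla g$ is locally bounded. So the first term is $\eps h\cdot\nabla g(x)+o(\eps)$ in the $L_2$ norms that define $\cE(p)$ and $\cE(q)$. The term $h\cdot\nabla g(x)$ is odd in $h$, and hence orthogonal to the bracket. The variance of $h_i$ is $1$ under $p_x$ and $2$ under $q_x$. Lemma~\ref{risks} now gives
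\begin{equation}\label{split}
R_\mle\sim\eps^2S+A_p(\eps^2),\qquad R_\b\sim\eps^2S+\tfrac12A_q(\eps^2).
\end{equation}

(a) Use \eqref{split}, dominated convergence, and the values $\int|u|p=3$ and $\int|u|q=4$.

(b) Sufficiency is the case $Q=0$ of (a). Conversely, $\frac12A_q\le0.86A_p$ by Lemma~\ref{order}. So $\kappa_\eps\to1$ forces $A_p(t)=o(t)$. As in \eqref{subadd},
$$
\omega(t)\le4\omega(s)+4\omega(t-s)+O(t^3),\qquad0<s<t .
$$
Averaging over $s$ gives $\omega(t)\le CA_p(t)+O(t^3)=o(t)$.

(c) Since $\omega(s)\le Cs$,
$$
\int_t^1A_p(s)\frac{ds}{s^2}=\int|u|p(u)\int_{t|u|}^{|u|}\omega(s)\frac{ds}{s^2}\,du=3\int_t^1\omega(s)\frac{ds}{s^2}+O(1).
$$
The same holds for $q$ with $4$ in place of $3$. Hence $\int_t^1(\frac32A_q-2A_p)\,ds/s^2=O(1)$. By \eqref{split}, $\eps^{-2}R_\mle$ is bounded, and the logarithmic mean of
$$
\eps^{-2}(3R_\b-2R_\mle)=(3\kappa_\eps-2)\,\eps^{-2}R_\mle
$$
tends to $S>0$. This is impossible if $\limsup\kappa_\eps\le2/3$.
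\end{proof}

\begin{theorem}\label{lip}
Consider functionals that are Lipschitz on $L_2[0,1]$ and have $S>0$.
\begin{enumerate}
\item[(a)] If $\cL$ is convex, then $\kappa_\eps\to1$.
\item[(b)] The set of possible limits of $\kappa_\eps$ is exactly $(2/3,1]$. Each value is attained by a functional that is Hadamard differentiable at $f_x$ for all $x$ in a neighborhood of $\cX$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition L$'$ holds. Since $\|e_s-e_\sigma\|^2\le|s-\sigma|$, we also have $\omega(t)=O(t)$.

(a) Put $\delta_t(x)=g(\mu,\rho,\sigma+t/\rho^2)-g(x)$, and let $\psi$ be a subgradient of $\cL$ at $f_x$. Then
$$
\delta_t(x)\ge\rho\,\langle\psi,e_{\sigma+t/\rho^2}-e_\sigma\rangle .
$$
The right side is $o(|t|^{1/2})$, because $\int_\tau^{\tau'}\psi=o(|\tau'-\tau|^{1/2})$ for every $\psi\in L_2$. Also $|\delta_t|\le C|t|^{1/2}$. By dominated convergence, the square of the negative part of $\delta_t$ has integral $o(|t|)$ over a neighborhood of $\cX$. The positive part of $\delta_t$ is the negative part of $\delta_{-t}$ after a measure-preserving change of variables. Thus $\omega(t)=o(t)$, and Theorem~\ref{levels}(b) applies.

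(b) Any limit lies in $(2/3,1]$ by Theorems~\ref{main} and~\ref{levels}(c). For the converse, put $G(t)=G_1(\log\frac t{1-t})$ on $[a,b]$, and let $C_0$ be its H\"older constant of order $1/2$. Choose $0<\Delta_0<\min_\cX\Delta$, and put $c_0=\Delta_0\min(a,1-b)$ and $A=(C_0+1)/c_0$. With $\bar f=\int_0^1f$, define
$$
d(f,t)=\sup_{s\in[0,1],\,s\ne t}\frac{\bigl(\int_t^s(f-\bar f)\bigr)_+}{|s-t|^{1/2}},\qquad
\cL_0[f]=\inf_{t\in[a,b]}\bigl\{G(t)+A\,d(f,t)\bigr\}.
$$
Each $d(\cdot,t)$ is $1$-Lipschitz on $L_2[0,1]$, so $\cL_0$ is Lipschitz.

Let $f$ be a signal \eqref{model} with $\Delta\ge\Delta_0$. Then $\int_\tau^s(f-\bar f)\le-c_0|s-\tau|$ for all $s$. Fix $\psi\in L_2$, and let $n(s)$ be the $L_2$ norm of $\psi-\bar\psi$ on the interval between $s$ and $\tau$. We have
\begin{gather*}
d(f+\delta\psi,\tau)\le\sup_s\bigl(|\delta|n(s)-c_0|s-\tau|^{1/2}\bigr)_+,\\
G(t)+A\,d(f+\delta\psi,t)\ge G(\tau)-\bigl(A|\delta|n(t)-|t-\tau|^{1/2}\bigr)_+ .
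\end{gather*}
The second line is obtained by taking $s=\tau$ in the definition of $d$. Both positive parts vanish outside an $O(\delta^2)$ neighborhood of $\tau$, and $n=o(1)$ in that neighborhood. Hence
$$
\cL_0[f]=G(\tau),\qquad\cL_0[f+\delta\psi]=G(\tau)+o(\delta).
$$
So $\cL_0$ has G\^ateaux derivative zero at $f$. For a Lipschitz functional, this is also a Hadamard derivative.

Now take $\cL[f]=\bar f+c\,\cL_0[f]$ with $c\ge0$. Near $\cX$ we have $g=\mu+cG_1(\sigma)$, so $S=1$. By Lemma~\ref{series} and Theorem~\ref{levels}(a),
$$
\kappa_\eps\to\frac{1+2c^2Q_1}{1+3c^2Q_1},
$$
and these values cover $(2/3,1]$.
\end{proof}

Since $\kappa_0>2/3$, Theorems~\ref{tau} and~\ref{lip} show that every value in the interval $[1/2,1]$ of Theorem~\ref{main} occurs as a limit.

\begin{remark}
The functional constructed above has the same Hadamard derivative as $\bar f$, for which both risks equal $\eps^2$. Thus the Fr\'echet differentiability assumed in \cite{En} cannot be weakened to Hadamard differentiability, even for Lipschitz functionals.
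\end{remark}

\section{Examples and conclusions}

Let $\nu_\tau$ be the density of $\tau$ under $\nu$, and fix $t_0$ with $\nu_\tau(t_0)>0$.

\begin{enumerate}
\item[(a)] {\bf Value of the signal at a point.}
For $\cL[f]=f(t_0)$, the function $g$ is linear in the levels and jumps by $\Delta$ as $\tau$ crosses $t_0$. Hence $\omega(t)\sim\nu_\tau(t_0)\,t$, and Theorem~\ref{levels} gives
$$
\kappa_\eps\to\frac{S+2\nu_\tau(t_0)}{S+3\nu_\tau(t_0)},\qquad
S=\int\Bigl(\frac{\1\{\tau\ge t_0\}}\tau+\frac{\1\{\tau<t_0\}}{1-\tau}\Bigr)\nu_\tau(\tau)\,d\tau .
$$
The risks are of the regular order $\eps^2$, yet the MLE is not efficient. The coefficient $3$ is the one known from information criteria, where a change-point counts as three regular parameters \cite{Ni}.

\item[(b)] {\bf Thresholds and powers.}
For $g=\1\{\tau\ge t_0\}$, the efficiency tends to $2/3$. For $g=(\tau-t_0)_+^\alpha$ with $0<\alpha<1/2$, scaling gives $\omega(t)\sim ct^{1+2\alpha}$, and the efficiency tends to $\kappa(1+2\alpha)$. It rises from $2/3$ to $\kappa_0$ as $\alpha$ goes from $0$ to $1/2$.

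\item[(c)] {\bf Norms.}
The distance from $f$ to a convex subset of $L_2[0,1]$ and the norms $\|f-f_0\|_{L_s}$, $1\le s\le2$, $f_0\in L_2$, are convex and Lipschitz. Whenever $S>0$, the MLE is efficient for them, whether or not they are differentiable.
\end{enumerate}

The Bayes estimate is asymptotically optimal for every functional, and maximum likelihood at worst doubles the risk. We have proved this for signals that are constant on both sides of the jump. An extension to the general shapes of \cite{En} would require an analogue of Lemma~\ref{llt}, whose proof here relies on the Markov property of $U$.

\end{document}
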